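# Online Control of Nonlinear Diffusions with Logarithmic Regret without Persistent Excitation

Claude

*Autonomous unpublished manuscript*

**Keywords:** adaptive control, continuous-time reinforcement learning, logarithmic regret, function approximation

## Summary

A linear-quadratic regulator with a known input matrix can be learned with logarithmic regret. We prove a nonlinear counterpart for controlled diffusions. It requires known actuation, a strongly convex control cost, and noise in the actuated and uncertain directions. The unknown drift and the state cost need only be bounded and measurable. For drift classes with $d$ parameters, the worst-case regret over $N\ge d^2$ episodes is $\Theta(d\log N)$, with no condition on the Fisher information.

## Contribution(s)

1. We bound the loss from planning with a wrong drift by the squared drift error along the controller's own trajectories. The bound is global and dimension-free.
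   **Context:** Quadratic performance gaps were known for linear dynamics with quadratic or convex costs (Mania et al., 2019; Szpruch et al., 2021).
2. We obtain logarithmic regret for every bounded Lipschitz parametric class. An optimistic algorithm has polynomial constants when the eluder dimension is small, and it also works without resets.
   **Context:** The polylogarithmic bound of Wang et al. (2025) for discrete-time nonlinear systems assumes persistent excitation. Our algorithms use continuous observations and a planning oracle.
3. We prove a matching lower bound and show that each of four structural hypotheses is needed.
   **Context:** Without any one of them, two candidate models already force regret $\Omega(\sqrt N)$.

## Abstract

We consider online control of a nonlinear diffusion whose drift is unknown and is approximated by a general function class. Existing regret bounds for nonlinear systems grow like $\sqrt N$, or rely on the optimal controller to excite every parameter. We show that known actuation, process noise and a strongly convex control cost suffice for regret $O(d\log N)$ over any bounded Lipschitz class with $d$ parameters, and that this rate is optimal. The analysis extends to misspecified classes and, under a mixing condition, to a single trajectory.

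## 1 Introduction

We consider a controller that must learn the dynamics of a nonlinear stochastic system while operating it. Often the effect of the actuators is known, while friction, drag or external forces are not. We ask how much cost is lost in learning these unknown terms.

Fast rates for such problems usually rest on *persistent excitation*. Informally, this means that running the optimal controller reveals every parameter at a linear rate. The resulting bounds deteriorate with the smallest eigenvalue of a Fisher information matrix. That eigenvalue is zero for overparametrized models, and it is tiny when some parameter matters only in a rarely visited region.

The linear-quadratic case is well understood. Regret grows like the square root of time in general (Simchowitz and Foster, 2020), and logarithmically when the input matrix is known (Cassel et al., 2020; Jedra and Proutiere, 2022). For nonlinear systems, the general guarantees are of square-root order (Kakade et al., 2020; Boffi et al., 2021). Wang et al. (2025) obtain polylogarithmic regret for smooth parametric systems, provided that the Fisher information of the optimal policy is positive definite.

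There are two obstacles to removing this proviso. First, a nonlinear control problem is not convex. Two distant strategies can be nearly tied, so a model error of size $\varepsilon$ may cost $\varepsilon$ rather than $\varepsilon^2$. Second, data constrain the model only where the learner has been, whereas a plan depends on the model everywhere.

Does known actuation nevertheless give logarithmic regret for nonlinear systems? We answer this question for diffusions.

- We prove a global quadratic performance gap that involves only the on-policy drift error (Theorem 5.1).
- We deduce regret $O(d\log N)$ for bounded Lipschitz parametric classes. The constant is exponential in a cost-to-noise ratio. Optimism replaces the exponential by an eluder dimension, with or without resets (Theorems 5.2 and 5.4).
- We show that $d\log N$ is optimal and that the exponential is unavoidable for general classes. Regret becomes $\Omega(\sqrt N)$ if we drop known actuation, strong convexity, noise in the actuated directions, or continuous feedback (Theorems 5.5 and 5.6).

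## 2 Related Work

**Linear systems.** Mania et al. (2019) prove a local quadratic gap for certainty equivalence in linear-quadratic control, and Lee et al. (2024) study misspecified models. In continuous time, Basei et al. (2022) obtain logarithmic regret under an identifiability condition. Szpruch et al. (2021) prove quadratic gaps for linear dynamics with convex costs, and polylogarithmic regret under self-exploration. These arguments use linearity of the dynamics.

**Nonlinear systems.** Optimistic methods are analyzed by Kakade et al. (2020) in discrete time and by Treven et al. (2023) in continuous time. Boffi et al. (2021) treat uncertainty that the input can cancel. The closest result to ours is that of Wang et al. (2025). Their discrete-time model permits unknown actuation, so neither setting contains the other.

**KL-regularized reinforcement learning.** Zhao et al. (2025) bound the regret of optimistic Gibbs policies by on-policy squared Bellman residuals. Hong et al. (2026) formulate this step as a self-bounding inequality, and they enlarge the bonus to obtain a quadratic misspecification term. Lemma B.3(ii) and our enlarged confidence sets are continuous-time versions of these two techniques. Our controllers are deterministic and unregularized, and our residual contains a value gradient that has no pointwise bound.

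**Other tools.** We use extended planning (Jaksch et al., 2010), rare updates (Abbasi-Yadkori et al., 2011) and tempered posteriors (Zhang, 2006). The exponential transform in Lemma B.3(i) is standard for quadratic backward equations (Kobylanski, 2000). Lemma B.4 uses a standard estimate for BMO martingales (Kazamaki, 1994).

## 3 Preliminaries

### 3.1 Episodic Control

There are $N\ge2$ episodes of length $H$, and $T=NH$. Episode $k$ starts at a prescribed state $x_k$ with its clock at zero. The state lies in $\mathbb R^n$ or on a flat torus. We write $s=(t,x)$ for a clock–state pair and $S_t$ for its current value. The dynamics are

$$
dX_t=f_0(S_t)\,dt+\sigma(S_t)\,dY_t,\qquad dY_t=\big(\theta^\star(S_t)+G(S_t)u_t\big)dt+dW_t. \tag{1}
$$

Here $W$ is a Brownian motion in $\mathbb R^p$, and $u_t$ lies in a compact convex set $\mathcal U$. The functions $f_0$ and $\sigma$ are Borel, and are Lipschitz with linear growth in $x$, uniformly in $t$. The matrix $G$ is bounded and Borel. The matrix $\sigma$ has full column rank, so observing $X$ reveals $Y$. The only unknown is the Borel function $\theta^\star$, which satisfies $|\theta^\star|\le M$.

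If $\sigma$ has a bounded inverse, then (1) covers every system $dX=(f^\star+Bu)dt+\sigma dW$ with $B$ known and with $B$ and $f^\star-f_0$ bounded. It also covers mechanical systems with noise only in the velocities. The system may be underactuated, and $\theta^\star$ need not lie in the range of $G$.

We use the weak formulation. Under a reference law, $Y$ is a Brownian motion. A control is a progressively measurable functional of the observations, and its law is defined by Girsanov's theorem.

**Learning objective.** An episode costs $\int_0^H\ell(S_t,u_t)dt+g(X_H)$. The functions $\ell$ and $g$ are known, nonnegative and Borel, and $\ell$ is continuous in $u$. We assume $H\sup\ell+\sup g\le R$. With $v^\star$ the optimal cost-to-go under $\theta^\star$,

$$
\mathrm{Reg}=\sum_{k=1}^N\big(\mathbb E[\text{cost of episode }k]-v^\star(0,x_k)\big).
$$

**Assumption 3.1 (Curvature).** For every $s$, the map $u\mapsto\ell(s,u)-|G(s)u|^2/(2\eta)$ is convex.

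An $\alpha$-strongly convex control cost satisfies this with $\eta=\sup\|G\|^2/\alpha$. Increasing $\eta$ weakens the assumption, so we take $\eta R\ge1$.

**Assumption 3.2 (Function class).** The learner has a finite class $\mathcal F$ of Borel drifts bounded by $M$. Some $\theta^\circ\in\mathcal F$ satisfies $\sup_s|\theta^\circ(s)-\theta^\star(s)|\le\zeta$.

Infinite classes are handled by taking $\mathcal F$ to be a net.

A *model* $\Theta$ assigns a set of possible drifts to each $s$. We use singletons $\{\theta(s)\}$ with $\theta$ bounded and Borel, and, for nonempty $\mathcal C\subseteq\mathcal F$, the sets

$$
\Theta_{\mathcal C}(s)=\{\vartheta:\ |\vartheta-\theta(s)|\le\zeta\text{ for some }\theta\in\mathcal C\}.
$$

The Hamiltonian of a model is

$$
h_\Theta(s,z)=\min_{u\in\mathcal U}\{\ell(s,u)+z\cdot G(s)u\}+\min_{\vartheta\in\Theta(s)}z\cdot\vartheta. \tag{2}
$$

It is uniformly Lipschitz in $z$ and bounded at $z=0$, so the following result applies.

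**Proposition 3.3 (Pardoux and Peng, 1990; El Karoui et al., 1997, Theorem 4.1).** Under the reference law, the backward equation

$$
dV_t=-h_\Theta(S_t,Z_t)\,dt+Z_t\cdot dY_t,\qquad V_H=g(X_H), \tag{3}
$$

has a unique square-integrable adapted solution. There are Borel functions $v,z$, independent of the initial condition, such that $V_t=v(S_t)$ and $Z_t=z(S_t)$.

When $v$ is smooth, it solves the Hamilton–Jacobi–Bellman equation and $z=\sigma^\top\nabla v$. We do not need smoothness.

The *plan* for $\Theta$ is a pair of Borel minimizers $(\hat u(s),\hat\theta(s))$ in (2) at $z=z(s)$. The model $\{\theta^\star\}$ yields $v^\star$, the processes $V^\star,Z^\star$, and an optimal feedback $u^\star$.

### 3.2 Single-Trajectory Control

Here the system runs from $x_1$ over $[0,T]$ without resets, and $g=0$. Equation (3) is solved with terminal time $T$. We divide time into $N$ *blocks* of length $H$, and we also call an episode a block.

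**Learning objective.** The regret is $\mathrm{Reg}=\mathbb E\int_0^T\ell(S_t,u_t)dt-v^\star(0,x_1)$.

**Assumption 3.4 (Mixing and span).**

1. The transition kernel $\mathsf K_k$ of the optimally controlled true system over block $k$ satisfies $\mathrm{TV}(\mathsf K_k(x,\cdot),\mathsf K_k(x',\cdot))\le1/4$ for all $k,x,x'$.
2. For $v=v^\star$ and for the value function $v$ of each $\Theta_{\mathcal C}$, we have $H\sup\ell+v(t,x)-v(t,x')\le R$ for all $t,x,x'$.

For example, on a torus with $f_0=0$ and $\sigma=I$, this holds with $H$ and $R$ independent of $T$ (Appendix B.3).

## 4 Algorithms

We assume an oracle that returns the plan for a given model, so our guarantees are statistical. Both algorithms use the following observable loss and empirical norm, where the integrals run over all data up to total elapsed time $t$:

$$
\mathcal L_t(\theta)=\tfrac12\|\theta\|_t^2-\int_0^t\theta(S_\tau)\cdot\big(dY_\tau-G(S_\tau)u_\tau\,d\tau\big),\qquad \|\theta\|_t^2=\int_0^t|\theta(S_\tau)|^2d\tau .
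$$

**Definition 4.1 (Uncertainty and eluder dimension).** Let

$$
U_t(s)^2=\max_{\theta,\theta'\in\mathcal F}\frac{|\theta(s)-\theta'(s)|^2}{1+\|\theta-\theta'\|_t^2},\qquad d_{\mathcal F}=\sup\int_0^TU_t(S_t)^2\,dt,
$$

where the supremum is over all Borel curves $(S_t)_{t\le T}$.

This is a continuous-time form of the eluder dimension (Russo and Van Roy, 2013), normalized as in Zhao et al. (2025).

### 4.1 General classes: `EW-CE`

The first method averages the candidate drifts with exponential weights and plans as if the average were correct.

> **Algorithm 1: `EW-CE`**
>
> For $k=1,\dots,N$:
> 1. Set $p_k(\theta)\propto\exp(-\mathcal L_{(k-1)H}(\theta)/4)$ on $\mathcal F$.
> 2. Compute the plan for the singleton model $\{\sum_\theta p_k(\theta)\theta\}$.
> 3. Run its feedback $\hat u$ during episode $k$.

### 4.2 Optimistic planning: `UC-HJB`

The second method lets the planner choose the most favorable plausible drift separately at each state. It applies to both protocols.

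> **Algorithm 2: `UC-HJB`**
>
> Set $\beta=16\log(N|\mathcal F|)+8T\zeta^2$, $t_\circ=0$ and $\mathcal C=\mathcal F$. For $k=1,\dots,N$:
> 1. Run the feedback $\hat u$ of the plan for $\Theta_{\mathcal C}$ during block $k$.
> 2. If $\int_{t_\circ}^{kH}U_{t_\circ}(S_t)^2dt\ge1$, then:
>    - set $t_\circ=kH$ and choose $\theta^{\rm LS}\in\arg\min_{\mathcal F}\mathcal L_{t_\circ}$;
>    - set $\mathcal C=\{\theta\in\mathcal F:\|\theta-\theta^{\rm LS}\|_{t_\circ}^2\le\beta\}$.

**Remark 4.2.** Neither method injects exploration noise. Algorithm 1 does not need to know $\zeta$.

## 5 Analysis

Assumptions 3.1 and 3.2 hold in all upper bounds. The symbol $\lesssim$ hides universal constants only. Full proofs are in Appendix B.

### 5.1 Episodic Control

**Theorem 5.1 (Quadratic performance gap).** Let $(\hat u,\hat\theta)$ be the plan for a model $\Theta$. Run $\hat u$ for one episode on the true system. Let $r$ be its excess expected cost, and put

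$$
\omega=\mathbb E\min\Big\{1,\int_0^H|\hat\theta(S_t)-\theta^\star(S_t)|^2dt\Big\}.
$$

1. For every model, $r\le10R\exp(2\eta R)\,\omega$.
2. If $\theta^\star(s)\in\Theta(s)$ for all $s$, then $r\le9\eta R^2\omega$.

**Proof sketch.** Curvature bounds the instantaneous regret by $\frac\eta2|Z^\star-Z|^2$, which is $\eta/2$ times the rate of quadratic variation of $V^\star-V$. Itô's formula bounds the accumulated regret in terms of the accumulated residual $e=Z\cdot(\theta^\star-\hat\theta)$. Under optimism the relevant process is nonnegative, so we can apply the formula to its square. In general we apply it to an exponential. Although $Z$ may be unbounded, its conditional energy is $O(R^2)$. This gives a second moment of $O(R^2\omega)$ for the accumulated residual, up to a suitable stopping time.

**Theorem 5.2 (Episodic regret).** Algorithm 1 satisfies

$$
\mathrm{Reg}\lesssim R\exp(2\eta R)\,(1+M^2H)\,\big(\log|\mathcal F|+T\zeta^2\big).
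$$

Algorithm 2 satisfies

$$
\mathrm{Reg}\lesssim\eta R^2\,(1+d_{\mathcal F})\,\big(\log(N|\mathcal F|)+T\zeta^2\big).
$$

**Corollary 5.3 (Parametric classes).** Suppose that $\theta^\star$ belongs to a family $\{\theta_a\}$ bounded by $M$. Use a suitable net as $\mathcal F$.

1. Suppose that $a$ ranges over a subset of the unit ball of a norm on $\mathbb R^d$, and that $\sup_s|\theta_a(s)-\theta_{a'}(s)|\le L\|a-a'\|$. Then Algorithm 1 has
$$\mathrm{Reg}\lesssim R\exp(2\eta R)(1+M^2H)\,d\log(2+L^2T).$$
2. Suppose that $\theta_a(s)=\Phi(s)a$ with $|a|\le1$ and $\|\Phi(s)\|\le M$. Then Algorithm 2 has
$$\mathrm{Reg}\lesssim\eta R^2d^2\log^2(N+M^2T).$$

**Remark.** Part 1 includes neural networks with bounded weights and inputs and Lipschitz activations. Their Fisher information can be singular, in which case the excitation hypothesis of Wang et al. (2025) fails. Neither bound depends explicitly on the state dimension. For a finite class containing $\theta^\star$, the regret of Algorithm 1 is bounded uniformly in $N$, however close the candidates are.

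### 5.2 Single-Trajectory Control

**Theorem 5.4 (Regret without resets).** Under Assumption 3.4, Algorithm 2 satisfies

$$
\mathrm{Reg}\lesssim\eta^3R^4\,(1+d_{\mathcal F})\,\big(\log(N|\mathcal F|)+T\zeta^2\big).
$$

For the class in Corollary 5.3(2), this is $O(\eta^3R^4d^2\log^2(N+M^2T))$.

**Proof sketch.** The value difference no longer vanishes at the end of a block. We subtract its infimum and use the square of the remainder as a potential. If the regret in a block is small, the learner's transition law is close to the optimal one and inherits its mixing. The resulting inequality telescopes between updates, and there are at most $2d_{\mathcal F}$ updates.

### 5.3 Lower Bounds

These results concern the episodic protocol with $H=1$. They hold for randomized learners, and $c>0$ is a universal constant.

**Theorem 5.5 (Sharpness).**

1. For all $N\ge d$, there is a family as in Corollary 5.3(1), with $\eta=M=L=1$ and $R=2$, on which every learner has worst-case regret at least $c\,d\log(N/d)$.
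2. For all sufficiently large $\eta$, there is a class with $R=2$, $M=4$, $\zeta=0$ and $\log|\mathcal F|\le\eta$ on which every learner has worst-case regret at least $c\min\{N,\exp(c\eta)\}$.

**Theorem 5.6 (Each hypothesis is needed).** Make any one of the following changes to the setting:

- (a) the actuation $G$ is unknown;
- (b) the control cost is convex but not strongly convex;
- (c) the control acts in a direction without noise;
- (d) the learner and the comparator must hold the control constant for one time unit.

Then, for every large $N$, there are two candidate systems such that every learner has regret at least $c\sqrt N$ on one of them. Their coefficients and costs are bounded by universal constants.

## 6 Conclusion

For diffusions with known actuation and strongly convex control cost, regret is controlled by the cumulative squared error of drift prediction. This gives the optimal rate $d\log N$ without excitation, smoothness in the state, or convexity of the state cost. Optimism makes the constants polynomial for classes of small eluder dimension.

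We assumed bounded costs and bounded drift uncertainty, so our theorems do not contain the linear-quadratic results as special cases. We do not know whether the factor $d^2$ for Algorithm 2, or the powers of $\eta$ and $R$ in Theorem 5.4, can be reduced. In view of Theorem 5.6(d), it would also be useful to know how fast a sampled controller must act to retain logarithmic regret.

# Supplementary Materials

## A Notation

Functions of $s$ are evaluated at $S_t$ unless stated otherwise. Integrals without a differential are with respect to time.

| Symbol | Meaning |
|---|---|
| $V,Z,\hat u,\hat\theta$ | Solution of (3) and plan for the current model |
| $D=V^\star-V$ | Value difference |
| $w=\lvert\theta^\star-\hat\theta\rvert$ | Drift error |
| $e=Z\cdot(\theta^\star-\hat\theta)$ | Bellman residual |
| $\gamma=\ell(\hat u)-\ell(u^\star)+Z^\star\cdot G(\hat u-u^\star)$ | Instantaneous regret |
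| $I=\int e$ | Residual accumulated over a block |
| $r=\mathbb E\int\gamma$ | Regret of a block, given its past |
| $\omega=\mathbb E\min\{1,\int w^2\}$ | Prediction error in a block, given its past |
| $\mathbb E_t$ | Expectation given the history up to time $t$ |

## B Proofs

### B.1 Common Tools

All laws below arise from bounded changes of drift. They are therefore equivalent, and their relative densities have all moments.

Equation (3) can be written as

$$dV=-\ell(\hat u)dt+Z\cdot\big(dY-(\hat\theta+G\hat u)dt\big).$$

Under the law with drift $\hat\theta+G\hat u$, the variable $(\int|Z|^2)^{1/2}$ is integrable by Cauchy–Schwarz. The stochastic integral is thus a martingale, and $V_t$ is the expected remaining cost under that law. In particular, the martingale is bounded. By the Burkholder–Davis–Gundy inequality, $\int|Z|^2$ has all moments under every law considered. This justifies taking expectations in the uses of Itô's formula below.

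Fix a block, condition on its past, and label its time interval $[0,H]$. On the true system driven by $\hat u$,

$$
dV=(e-\ell(\hat u))dt+Z\cdot dW,\qquad dV^\star=(\gamma-\ell(\hat u))dt+Z^\star\cdot dW. \tag{4}
$$

The second identity holds for any control in place of $\hat u$, with $\gamma\ge0$. It confirms that $u^\star$ is optimal, and it gives $\mathrm{Reg}=\sum_k\mathbb Er_k$ in both protocols.

The value $V_t$ lies between $\operatorname{ess\,inf}V_H$ and $\operatorname{ess\,sup}V_H+(H-t)\sup\ell$, and likewise for $V^\star$. Hence

$$
V_t+\int_0^t\ell(\hat u)\ \text{ and }\ V^\star_t+\int_0^t\ell(\hat u)\ \text{ each stay in a fixed interval of length }R. \tag{5}
$$

By (4) and (5), every stopping time $\nu\le H$ satisfies

$$
\mathbb E_\nu\int_\nu^He\le R\,\mathbf 1\{\nu<H\},\qquad \mathbb E_\nu\int_\nu^H\gamma\le R\,\mathbf 1\{\nu<H\}. \tag{6}
$$

**Lemma B.1 (Hamiltonian gap).** We have $\frac1{2\eta}|G(\hat u-u^\star)|^2\le\gamma\le\frac\eta2|Z^\star-Z|^2$.

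*Proof.* Let $Q_z(u)=\ell(u)+z\cdot Gu$, with minimizer $u_z$. For $0<\lambda<1$, Assumption 3.1 gives

$$Q_z(u_z)\le Q_z\big((1-\lambda)u_z+\lambda u\big)\le(1-\lambda)Q_z(u_z)+\lambda Q_z(u)-\frac{\lambda(1-\lambda)}{2\eta}|G(u-u_z)|^2.$$

Dividing by $\lambda$ and letting $\lambda\to0$ yields $Q_z(u)-Q_z(u_z)\ge|G(u-u_z)|^2/(2\eta)$. Taking $z=Z^\star$ proves the lower bound.

For the upper bound, put $b=G(\hat u-u^\star)$ and take $z=Z$:

$$\gamma=Q_Z(\hat u)-Q_Z(u^\star)+(Z^\star-Z)\cdot b\le-\frac{|b|^2}{2\eta}+|Z^\star-Z||b|\le\frac\eta2|Z^\star-Z|^2.\qquad\square$$

Call a model *optimistic* if $\theta^\star(s)\in\Theta(s)$ for all $s$.

**Lemma B.2 (Optimism).** For an optimistic model, $e\ge0$, and $D$ is a supermartingale on the true system driven by $u^\star$. In particular, $D_t\ge\operatorname{ess\,inf}D_H$ for $t\le H$.

*Proof.* The drift $\hat\theta$ minimizes $Z\cdot\vartheta$ over a set containing $\theta^\star$, so $e\ge0$. Under $u^\star$, the drift of $V$ is $-h_\Theta(Z)+Z\cdot(\theta^\star+Gu^\star)\ge-\ell(u^\star)$. The drift of $V^\star$ equals $-\ell(u^\star)$. Thus $D$ has nonpositive drift. The lower bound on $D_t$ transfers to every equivalent law. $\square$

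**Lemma B.3 (Self-bounding).** For a constant $m$, let $\Psi_t=D_t-m+\int_0^te$.

(i) If $\Psi$ is bounded up to a stopping time $\nu\le H$, then

$$\mathbb E\int_0^\nu\gamma\le\eta^{-1}\,\mathbb E\big[\exp(-\eta\Psi_\nu)-1+\eta\Psi_\nu\big].$$

(ii) If $\Psi\ge0$ on $[0,H]$, then $2r/\eta\le\mathbb E\Psi_H^2-\Psi_0^2$.

*Proof.* By (4), $d\Psi=\gamma\,dt+(Z^\star-Z)\cdot dW$.

For (i), the drift of $\exp(-\eta\Psi)$ is $\eta\exp(-\eta\Psi)\big(\frac\eta2|Z^\star-Z|^2-\gamma\big)$, which is nonnegative by Lemma B.1. Hence

$$1-\eta\Psi_0\le\exp(-\eta\Psi_0)\le\mathbb E\exp(-\eta\Psi_\nu).$$

Substitute this into $\mathbb E\int_0^\nu\gamma=\mathbb E\Psi_\nu-\Psi_0$.

For (ii), the drift of $\Psi^2$ is $2\Psi\gamma+|Z^\star-Z|^2\ge2\gamma/\eta$. $\square$

**Lemma B.4 (From residuals to prediction error).** Let $\rho=H\wedge\inf\{t:\int_0^tw^2\ge1\}$ and $A=\int_0^\rho|e|$. Then

$$\mathbb P(\rho<H)\le\omega,\qquad\mathbb EA^2\le8R^2\omega.$$

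For an optimistic model, we also have $\mathbb EI^2\le18R^2\omega$.

*Proof.* We have $\omega=\mathbb E\int_0^\rho w^2$, which gives the first claim.

*Step 1: conditional energy.* Center the first process in (5) to obtain $\Gamma$ with $|\Gamma|\le R/2$ and $d\Gamma=e\,dt+Z\cdot dW$. For a stopping time $\nu\le\rho$, apply Itô's formula to $\Gamma^2$. Since $|e|\le w|Z|$ and $\int_0^\rho w^2\le1$,

$$\mathbb E_\nu\int_\nu^\rho|Z|^2\le\frac{R^2}4+R\,\mathbb E_\nu\int_\nu^\rho w|Z|\le\frac{R^2}4+\frac{R^2}2+\frac12\mathbb E_\nu\int_\nu^\rho|Z|^2.$$

Therefore $\mathbb E_\nu\int_\nu^\rho|Z|^2\le2R^2$. Also $A^2\le\int_0^\rho|Z|^2$, so $\mathbb EA^2$ is finite.

*Step 2: the stopped residual.* Let $\bar A_t=\mathbb E_tA$. Applying Step 1 at the first time that $\bar A_t^2>\lambda$ gives

$$\mathbb E\int_0^\rho\mathbf 1\{\bar A_t^2>\lambda\}|Z_t|^2dt\le2R^2\,\mathbb P\big(\sup_t\bar A_t^2>\lambda\big).$$

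Integrate over $\lambda>0$ and use Doob's inequality to get $\mathbb E\int_0^\rho\bar A^2|Z|^2\le8R^2\,\mathbb EA^2$. By the tower property and Cauchy–Schwarz,

$$\mathbb EA^2=\mathbb E\int_0^\rho|e_t|\bar A_t\,dt\le\sqrt\omega\,\sqrt{8R^2\,\mathbb EA^2}.$$

This proves the second claim.

*Step 3: the remainder.* If $e\ge0$, two applications of (6) give

$$\mathbb E\Big(\int_\rho^He\Big)^2=2\,\mathbb E\int_\rho^He_t\,\mathbb E_t\Big[\int_t^He\Big]dt\le2R^2\,\mathbb P(\rho<H).$$

By Minkowski's inequality, $\mathbb EI^2\le(\sqrt8+\sqrt2)^2R^2\omega=18R^2\omega$. $\square$

An *epoch* of Algorithm 2 is a run of blocks between consecutive updates. A block is *valid* if its confidence set contains $\theta^\circ$. Validity is determined before the block starts, and it implies that the model is optimistic.

**Lemma B.5 (Confidence and summability).** With probability at least $1-1/N$, all blocks are valid. There are always at most $2d_{\mathcal F}+1$ epochs, and

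$$\sum_{k\text{ valid}}\min\Big\{1,\int_{\text{block }k}w^2\Big\}\le12\beta(2d_{\mathcal F}+1).$$

*Proof. Confidence.* For $\Delta=\theta-\theta^\circ$,

$$\mathcal L_t(\theta)-\mathcal L_t(\theta^\circ)=\tfrac12\|\Delta\|_t^2+\int_0^t\Delta\cdot(\theta^\circ-\theta^\star)-\int_0^t\Delta\cdot dW.$$

The middle term is at least $-\frac18\|\Delta\|_t^2-2T\zeta^2$. Apply Ville's inequality to $\exp(\frac14\int_0^t\Delta\cdot dW-\frac1{32}\|\Delta\|_t^2)$ and take a union bound over $\mathcal F$. With probability at least $1-1/N$, for all $t$ and $\theta$,

$$\int_0^t\Delta\cdot dW\le\tfrac18\|\Delta\|_t^2+4\log(N|\mathcal F|).$$

On this event, every minimizer of $\mathcal L_t$ has $\|\Delta\|_t^2\le\beta$. Thus all blocks are valid.

*Number of epochs.* Consider an epoch that starts at $t_\circ$ and ends with an update. It contains a time $t'$ with $\int_{t_\circ}^{t'}U_{t_\circ}^2=1$. For $t\in[t_\circ,t']$, every difference $\Delta$ of two members of $\mathcal F$ satisfies $1+\|\Delta\|_t^2\le2(1+\|\Delta\|_{t_\circ}^2)$. Hence $U_t^2\ge U_{t_\circ}^2/2$ on this interval. The epoch therefore contributes at least $1/2$ to $\int_0^TU_t^2\le d_{\mathcal F}$.

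*Summability.* In a valid epoch, $w\le2\zeta+\sqrt{1+4\beta}\,U_{t_\circ}$. Since $\beta\ge1$, this gives $w^2\le8\zeta^2+10\beta U_{t_\circ}^2$. The integral of $U_{t_\circ}^2$ over all but the last block of the epoch is less than one. The last block contributes at most one to the sum. The total is at most $11\beta(2d_{\mathcal F}+1)+8T\zeta^2$, and $8T\zeta^2\le\beta$. $\square$

### B.2 Episodic Control

**Proof of Theorem 5.1.** Here $D_H=0$ and $|D|\le R$. Take $m=0$ in Lemma B.3.

For part 2, Lemma B.2 gives $\Psi\ge0$. Lemmas B.3(ii) and B.4 then give $r\le\frac\eta2\mathbb EI^2\le9\eta R^2\omega$.

For part 1, let $\nu=\rho\wedge\inf\{t:\int_0^t|e|\ge R\}$. By Lemma B.4 and Markov's inequality,

$$\mathbb P(\nu<H)\le\mathbb P(\rho<H)+\mathbb P(A\ge R)\le9\omega.$$

Up to time $\nu$ we have $|\Psi|\le2R$. Moreover $|\Psi_\nu|\le A+R\,\mathbf 1\{\nu<H\}$, so $\mathbb E\Psi_\nu^2\le34R^2\omega$.

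For $|y|\le b$, the power series gives $\exp(-y)-1+y\le(y/b)^2\exp(b)$. Use this with $b=2\eta R$ in Lemma B.3(i), and use (6) after time $\nu$:

$$r\le\frac{34}{4\eta}\exp(2\eta R)\,\omega+9R\omega\le10R\exp(2\eta R)\,\omega.$$

The last step uses $\eta R\ge1$. $\square$

**Proof of Theorem 5.2.** *Algorithm 2.* Invalid blocks contribute at most $NR\cdot(1/N)=R$ in expectation. By Theorem 5.1(2) and Lemma B.5, valid blocks contribute at most $108\,\eta R^2\beta(2d_{\mathcal F}+1)$.

*Algorithm 1.* With integrals over episode $k$, put

$$q_k(\theta)=\int|\theta-\theta^\star|^2\le4M^2H,\qquad\lambda_k(\theta)=\int(\theta-\theta^\star)\cdot dW-\tfrac12q_k(\theta).$$

Then $p_k(\theta)\propto\exp(\frac14\sum_{j<k}\lambda_j(\theta))$.

Let $\mathbb E^k$ denote expectation given the earlier episodes. Since $\mathbb E^k\exp\big(\frac12\int(\theta-\theta^\star)\cdot dW-q_k/8\big)=1$, Cauchy–Schwarz gives

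$$\mathbb E^k\exp(\lambda_k/4)\le\big(\mathbb E^k\exp(-q_k/8)\big)^{1/2}\le1-\frac{\mathbb E^kq_k}{16+8M^2H}.$$

The second inequality uses $\sqrt y\le(1+y)/2$ and $1-\exp(-y)\ge y/(1+y)$.

Let $\Pi_k=|\mathcal F|^{-1}\sum_\theta\exp(\frac14\sum_{j\le k}\lambda_j(\theta))$. By $\log y\le y-1$ and convexity of the squared norm,

$$\mathbb E^k\log\frac{\Pi_k}{\Pi_{k-1}}\le-\frac{\sum_\theta p_k(\theta)\,\mathbb E^kq_k(\theta)}{16+8M^2H}\le-\frac{\omega_k}{16+8M^2H}.$$

Keeping only the term $\theta^\circ$ shows that $\mathbb E\log\Pi_N\ge-\log|\mathcal F|-T\zeta^2/8$. Since $\Pi_0=1$,

$$\sum_k\mathbb E\omega_k\le(16+8M^2H)\big(\log|\mathcal F|+T\zeta^2/8\big).$$

Now apply Theorem 5.1(1). $\square$

**Proof of Corollary 5.3.** Take $\zeta=T^{-1/2}$. A maximal $(\zeta/L)$-separated set of parameters has at most $(1+2L\sqrt T)^d$ elements and satisfies Assumption 3.2. This proves part 1.

For part 2, use the same net with $L=M$, and let $\Lambda_t=\frac14\mathrm{Id}+\int_0^t\Phi^\top\Phi$. Every $b$ with $|b|\le2$ satisfies $1+\|\Phi b\|_t^2\ge b^\top\Lambda_tb$. Hence, for almost every $t$,

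$$U_t(S_t)^2\le\operatorname{tr}(\Lambda_t^{-1}\Phi^\top\Phi)=\frac{d}{dt}\log\det\Lambda_t.$$

Thus $d_{\mathcal F}\le d\log(1+4M^2T)$. $\square$

### B.3 Single-Trajectory Control

For an optimistic model $\Theta_{\mathcal C}$, define the constants $m_k=\operatorname{ess\,inf}D_{kH}$ and put $\xi_k=D_{kH}-m_k$. By Proposition 3.3 and Assumption 3.4, $\xi_k=\varphi_k(X_{kH})$ almost surely for a Borel function $\varphi_k$ with values in $[0,2R]$.

**Lemma B.6 (Potential inequality).** Suppose that block $k$ uses this model, and let $\varepsilon=1/(32\eta^2R^2)$. Conditionally on the past of the block,

$$r_k\le\eta(1+4\varepsilon)\big(\mathbb E\xi_k^2-\xi_{k-1}^2\big)+612\,\eta^3R^4\omega_k.$$

*Proof. Step 1: self-bounding.* The supermartingale property in Lemma B.2 gives

$$m_{k-1}\ge m_k+\inf_x\mathsf K_k\varphi_k(x)\ge m_k. \tag{7}$$

Take $m=m_k$ in Lemma B.3. The process $\Psi$ is nonnegative, starts at or above $\xi_{k-1}$, and ends at $\xi_k+I$. Therefore

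$$\frac{2r_k}\eta\le(1+\varepsilon)\mathbb E\xi_k^2-\xi_{k-1}^2+(1+1/\varepsilon)\mathbb EI^2. \tag{8}$$

*Step 2: mixing.* Let $\mu$ be the conditional law of $X_{kH}$ under the learner. The drift of $D$ is $\gamma-e\ge-e$. Together with (7), this gives

$$\xi_{k-1}\le\mathbb EI+\sup_x\big(\mu\varphi_k-\mathsf K_k\varphi_k(x)\big).$$

Let $\delta=\mathrm{TV}(\mu,\mathsf K_k(X_{(k-1)H},\cdot))$. By Pinsker's inequality, Girsanov's theorem and Lemma B.1,

$$\delta^2\le\tfrac14\,\mathbb E\int|G(\hat u-u^\star)|^2\le\tfrac12\eta r_k.$$

For every $x$, the measure $(\mu-\mathsf K_k(x,\cdot))_+$ is dominated by $\mu$. Its mass is at most $\frac14+\delta\le\frac38+2\delta^2$. Cauchy–Schwarz gives

$$\big(\mu\varphi_k-\mathsf K_k\varphi_k(x)\big)_+^2\le\big(\tfrac38+2\delta^2\big)\mathbb E\xi_k^2\le\tfrac38\mathbb E\xi_k^2+4\eta R^2r_k.$$

Squaring the bound on $\xi_{k-1}$, we obtain

$$0\le\tfrac34\mathbb E\xi_k^2-\xi_{k-1}^2+2\,\mathbb EI^2+8\eta R^2r_k. \tag{9}$$

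*Step 3: combination.* Add $4\varepsilon$ times (9) to (8). Since $32\varepsilon\eta R^2=1/\eta$,

$$\frac{r_k}\eta\le(1+4\varepsilon)\big(\mathbb E\xi_k^2-\xi_{k-1}^2\big)+(1+1/\varepsilon+8\varepsilon)\,\mathbb EI^2.$$

The last coefficient is at most $34\eta^2R^2$. Lemma B.4 completes the proof. $\square$

**Proof of Theorem 5.4.** Sum Lemma B.6 over the valid blocks and take expectations. The model is fixed within an epoch, so the differences $\xi_k^2-\xi_{k-1}^2$ telescope there to at most $4R^2$. Invalid blocks contribute at most $R$ in expectation. By Lemma B.5,

$$\mathrm{Reg}\le R+(2d_{\mathcal F}+1)\big(5\eta R^2+12\cdot612\,\eta^3R^4\beta\big).\qquad\square$$

**The torus example.** Let $f_0=0$ and $\sigma=I$, and let $b$ bound all closed-loop drifts. Let $P$ and $P_0$ be the unit-time kernels of a closed loop and of Brownian motion. Girsanov's theorem and Cauchy–Schwarz give

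$$P(x,E)\ge\exp(-b^2)P_0(x,E)^2\ge c'\,\mathrm{vol}(E)^2,$$

where $\mathrm{vol}$ is normalized volume and $c'>0$ depends only on $b$ and the torus. Either $E$ or its complement has volume at least $1/2$. Hence $\mathrm{TV}(P(x,\cdot),P(x',\cdot))\le1-c'/4$.

These coefficients multiply under composition. For a large enough $H$, every closed loop therefore contracts total variation by a factor $1/4$ over any window of length $H$. Every planning value then has oscillation at most $\frac43H\sup\ell$, so $R=3H\sup\ell$ suffices.

### B.4 Lower Bounds

The learner's random seed is regarded as part of the data.

**Proof of Theorem 5.5(1).** The state is $(x,j)$, where the coordinate $j$ does not move. Episodes start at $x=0$ and cycle through $j=1,\dots,d$. For $a\in[-\frac14,\frac14]^d$, let

$$dx=(a_j+u)dt+dW,\qquad|u|\le1,\qquad\ell=\tfrac12u^2,\qquad g=\log\frac3{2+\cos x}.$$

Put $b_t=\frac12\exp(-(1-t)/2)\in[0.3,0.5]$ and $y=x+a_j(1-t)$. Direct substitution shows that $v^\star=-\log\big(\frac23(1+b_t\cos y)\big)$ solves the Hamilton–Jacobi–Bellman equation. Thus

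$$u_a^\star=-\frac{b_t\sin y}{1+b_t\cos y}\in[-1,1],\qquad\gamma=\tfrac12(u-u^\star_a)^2,\qquad\partial_{a_j}u^\star_a=-(1-t)\,\frac{b_t(b_t+\cos y)}{(1+b_t\cos y)^2}.$$

The last fraction has absolute value at most $3$, and it is at least $1/10$ when $|y|\le1$. Under any control, $|y|\le\frac14+t+|W_t|$. Hence there is a universal $t_0\in(0,\frac12)$ such that $\mathbb P(|y|>1)\le1/100$ for $t\le t_0$. For these $t$, we have $\mathbb E\,\partial_{a_j}u_a^\star\le-1/40$.

We now use the van Trees argument (Gill and Levit, 1995). Draw the coordinates of $a$ independently from a smooth density that vanishes at $\pm\frac14$ and has finite Fisher information $I_0$. Consider time $t$ of the $i$-th episode with label $j$. Let $\Sigma$ be the derivative in $a_j$ of the joint log-density of $a$ and the data so far.

The variable $\Sigma$ is the prior score plus the total Brownian increment in episodes with label $j$. Therefore $\mathbb E\Sigma^2\le I_0+i$. The control $u_t$ depends only on the data, so integration by parts gives

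$$\mathbb E[(u_t-u_a^\star)\Sigma]=\mathbb E\,\partial_{a_j}u_a^\star.$$

By Cauchy–Schwarz, $\mathbb E\gamma_t\ge1/(3200(I_0+i))$ for $t\le t_0$. Integrate over $t$, and sum over $i\le\lfloor N/d\rfloor$ and $j\le d$. $\square$

**Proof of Theorem 5.5(2).** Let $\kappa=\sqrt\eta/2$ and $J=\lfloor\exp(\kappa^2/128)\rfloor$. The state $(x,y)\in\mathbb R^J\times\mathbb R$ starts at zero. Candidate $i\in\{1,\dots,J\}$ has dynamics

$$dx=u\,dt+dW,\qquad dy=4\cdot\mathbf 1\{x_i\ge\kappa/4\}\,dt+dW',\qquad|u|\le\kappa.$$

The costs are $\ell=|u|^2/(8\kappa^2)$ and $g=\mathbf 1\{y\le0\}$.

Full thrust along coordinate $i$ keeps $x_i\ge\kappa/4$ on $[\frac12,1]$ with probability at least $1-\exp(-\kappa^2/32)$. For large $\kappa$, the optimal cost is therefore at most

$$\tfrac18+\exp(-\kappa^2/32)+\mathbb P(W_1'\le-2)\le\tfrac15.$$

Now run the learner on the null system $dy=dW'$, where $\mathbb Eg=1/2$ in every episode. Say that $i$ is *touched* if $x_i$ reaches $\kappa/4$. Within an episode, this requires $\int|u_i|\ge\kappa/8$ or $\max_tW_{i,t}\ge\kappa/8$. At most $64$ indices satisfy the first condition, because $\sum_i(\int|u_i|)^2\le\kappa^2$. In expectation, at most one index satisfies the second.

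Let $N_0=\min\{N,\lfloor J/650\rfloor\}$. Some index $i$ is touched during the first $N_0$ episodes with probability at most $65N_0/J\le1/10$. The likelihood ratio between candidate $i$ and the null system equals one while $i$ is untouched. Under candidate $i$, each of these episodes thus has expected cost at least $2/5$. The regret is at least $N_0/5$. $\square$

**Proof of Theorem 5.6.** In each example the state starts at zero, $|u|\le1$, and the unknown parameter is $a=\pm\varepsilon$. Write $\mathbb P_\pm$ for the two laws of the whole interaction. Put $b(t,x)=\exp(-(1-t)/2)\cos x$. If $dx=f\,dt+dW$ with $f$ bounded, Itô's formula gives

$$\mathbb E\sin x_1=\mathbb E\int_0^1f_t\,b(t,x_t)\,dt. \tag{10}$$

*Case (a).* Let $dx=au\,dt+dW$, $\ell=u^2/2$ and $g=1+\sin x$. By (10), the expected cost of an episode is

$$1+\tfrac12\mathbb E\int(u+ab)^2-\tfrac12\varepsilon^2\,\mathbb E\int b^2.$$

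Let $c_0\in(0,1]$ be the value of $\mathbb E\int b^2$ under Wiener measure. By Pinsker's inequality, any control changes this value by at most $\varepsilon/2$. Comparing with the feedback $u=-ab$ gives

$$\mathrm{Reg}_\pm\ge\tfrac12\mathbb E_\pm A_\pm-\tfrac12N\varepsilon^3,\qquad A_\pm=\int_0^T(u\pm\varepsilon b)^2.$$

Choose $\varepsilon^2=c_0/(8\sqrt N)$, so that $N\varepsilon^3=O(N^{1/4})$. If $\mathbb E_+A_+\ge N\varepsilon^2$, we are done.

Otherwise $\mathbb E_+\int_0^Tu^2\le4N\varepsilon^2$. Then $\mathrm{KL}(\mathbb P_+\|\mathbb P_-)\le8N\varepsilon^4$, so $\mathrm{TV}(\mathbb P_+,\mathbb P_-)\le c_0/4$. Pathwise, $A_++A_-\ge2\varepsilon^2\int_0^Tb^2$ and $\int_0^Tb^2\le N$. Integrating against the minimum of the two laws gives, for large $N$,

$$\mathbb E_+A_++\mathbb E_-A_-\ge2\varepsilon^2N\big(c_0-\varepsilon/2-c_0/4\big)\ge c_0N\varepsilon^2.$$

One of the two regrets is therefore $\Omega(\sqrt N)$.

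*Cases (b)–(d).* Let

$$dx=u\,dt+\varsigma\,dW,\qquad dy=a\sin x\,dt+dW',\qquad g=g_0(x)+1+\sin y,$$

with the following choices.

| Case | $\varsigma$ | $\ell$ | $g_0$ |
|---|---|---|---|
| (b) | $1$ | $0$ | $0$ |
| (c) | $0$ | $u^2/2$ | $(1-x^2)_+/2$ |
| (d) | $1$ | $u^2/2$ | $2+2\cos x$ |

In each case, both $u\equiv1$ and $u\equiv-1$ minimize $\mathbb E[\int\ell+g_0(x_1)]$ among the allowed controls. This is trivial in (b). In (c), it follows from $\int u^2\ge x_1^2$. In (d), the expectation equals $u^2/2+2+2\exp(-1/2)\cos u$, which decreases in $|u|$ on $[0,1]$.

By (10), the rest of the expected cost is $1+a\,\mathbb EQ$, where

$$Q=\int_0^1\sin(x_t)\,b(t,y_t)\,dt\in[-1,1].$$

When $a=0$ and $u\equiv\pm1$, we have $\mathbb EQ=\pm c_1$, where

$$c_1=\exp(-1/2)\int_0^1\exp(-\varsigma^2t/2)\sin t\,dt>\tfrac16.$$

Changing $a$ to $\pm\varepsilon$ moves these expectations by at most $\varepsilon$, by Pinsker's inequality. Compare the learner with the control $u\equiv-\operatorname{sign}(a)$. The two regrets in episode $k$ sum to at least

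$$2\varepsilon(c_1-\varepsilon)+\varepsilon(\mathbb E_+Q_k-\mathbb E_-Q_k)\ge2\varepsilon\big(c_1-\varepsilon-\mathrm{TV}(\mathbb P_+,\mathbb P_-)\big).$$

Since $\mathrm{KL}(\mathbb P_+\|\mathbb P_-)\le2N\varepsilon^2$, the total variation distance is at most $\varepsilon\sqrt N$. Take $\varepsilon=c_1/(4\sqrt N)$ and sum over the episodes to obtain $\mathrm{Reg}_++\mathrm{Reg}_-\ge c_1^2\sqrt N/4$. $\square$
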